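# A 4/9 law for layer-wise Lipschitz bounds of 1D convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much accuracy is lost when the Lipschitz constant of a 1D convolutional neural network (CNN) is bounded layer by layer with static supply rates, as proposed by Pauli, Gramlich and Allgöwer. On wide Gaussian CNNs with kernel size $\ell$, the spectral norm product grows by a factor $2$ per layer and LipSDP by at most $\sqrt2$. We prove that the layer-wise bound grows by $2-\Theta(\ell^{-4/9})$. For long kernels, it therefore approaches the trivial rate and is exponentially worse than LipSDP. Better constraints for the activation function cannot prevent this. For supply rates with memory $m<\ell$, the factor is $2-\Theta(((m+1)/\ell)^{4/9})$, and memory proportional to $\ell$ is necessary and sufficient to approach the rate of LipSDP. We also show that the worst-case loss at depth $l$ is exactly $2^{l-1}$.

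## 1. Introduction

Lipschitz bounds turn the margin of a classifier into a robustness guarantee. The simplest one is the product of the spectral norms of the layers (Szegedy et al., 2014). LipSDP (Fazlyab et al., 2019) improves on it with a semidefinite program (SDP), whose linear matrix inequality (LMI) splits without loss into one LMI per layer (Xue et al., 2022). For CNNs, these LMIs grow with the signal length. Pauli, Gramlich and Allgöwer (2023), abbreviated PGA below, removed this dependence by dissipativity theory. In their SDP, neighboring layers share only a quadratic form in the channels at one time step, i.e., a *static* supply rate. The same interface underlies later methods for estimation (Pauli et al., 2024a) and training (Pauli et al., 2024b).

PGA describe their loss relative to LipSDP as slight, and Pauli et al. (2024a) note that the static interface may be conservative. To our knowledge, the loss has not been quantified. Known negative results concern the hardness of computing the true constant (Virmaux and Scaman, 2018; Dewasurendra and Jayawardhana, 2026) or the effect of ignoring biases (Kuang et al., 2026). They do not separate the two SDPs.

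Our main contribution is a pair of matching upper and lower bounds for random kernels, as used in the first experiment of PGA. The bounds also cover dynamic supply rates in the spirit of Megretski and Rantzer (1997). Section 2 states the problem. Section 3 proves the bounds and shows how much memory closes the gap. Section 4 gives explicit examples, and Section 5 concludes.

**Notation:** We write $\int$ for the average over $[-\pi,\pi]$, $\tau$ for the normalized trace, and $\mathbb D_+^c$ for the positive definite diagonal matrices. The symbols $\lesssim$ and $\asymp$ hide universal constants. The Fejér kernel is $F_n(t)=\sum_{|k|<n}(1-|k|/n)e^{\mathrm ikt}$. The Chebyshev polynomials are given by $U_0=1$, $U_1=x$, $U_{n+1}=xU_n-U_{n-1}$. They are orthonormal for the semicircle law on $[-2,2]$, where $|U_n|\le n+1$.

## 2. Problem statement

We study fully convolutional networks with $l\ge2$ layers, $c$ channels and kernel size $\ell\ge2$,
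$$w^i_k=\varphi\Big(b_i+\sum_{j=0}^{\ell-1}K^i_jw^{i-1}_{k-j}\Big),\qquad i=1,\dots,l,$$
with zero padding and an activation $\varphi$ that is slope-restricted on $[0,1]$. The frequency response is $K_i(\theta)=\sum_jK^i_je^{-\mathrm i\tilde\jmath\theta}$, where $\tilde\jmath=j-(\ell-1)/2$. This centering is a scalar phase and does not affect the conditions below.

A layer-wise certificate for the bound $\gamma$ consists of multipliers $\Lambda_i\in\mathbb D^c_+$ and Hermitian $2\pi$-periodic functions $X_i(\theta)$, with $X_0=\gamma^2I$ and $X_l=I$, such that
$$\begin{bmatrix}X_{i-1}(\theta)&-K_i(\theta)^*\Lambda_i\\-\Lambda_iK_i(\theta)&2\Lambda_i-X_i(\theta)\end{bmatrix}\succeq0\qquad\forall\theta,\ i=1,\dots,l.\tag{1}$$
Evaluating (1) on vectors $(u,K_iu)$ gives
$$K_i(\theta)^*X_i(\theta)K_i(\theta)\preceq X_{i-1}(\theta).\tag{2}$$

We compare the following quantities:

- $\gamma_m$ is the infimum of $\gamma$ in (1) over trigonometric polynomials $X_i$ of degree at most $m$, the *memory*.
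- $\gamma_\infty$ is the same infimum over bounded measurable $X_i$.
- $\gamma_{\rm lin}$ is the infimum over constant $X_i$ that need only satisfy (2).
- $\gamma_{\rm spec}=\prod_i\max_\theta\|K_i(\theta)\|$.

Each is homogeneous in each kernel: if $K_i$ is multiplied by $s>0$, multiply $X_j$ and $\Lambda_j$ by $s^2$ for $j<i$. By (2), we may assume $\Lambda_l=I$. We also set $\Lambda_0=\gamma^2I$.

**Lemma 1.**

(a) *For every input length, the Lipschitz constant is at most $\gamma_\infty\le\gamma_m\le\gamma_0\le\gamma_{\rm spec}$. Moreover, $\gamma_\infty$ is the value of LipSDP with shift-invariant multipliers. Its constraint is that the Hermitian block-tridiagonal matrix $\mathcal M(\theta)$ with diagonal $(\gamma^2I,2\Lambda_1,\dots,2\Lambda_{l-1},2\Lambda_l-I)$ and subdiagonal $-\Lambda_iK_i(\theta)$ is positive semidefinite for all $\theta$.*

(b) *The SDP in Section 3.4 of PGA has the value $\gamma_0$.*

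(c) *Let $\varphi'=1$ at every bias entry, as for $\tanh$ with zero biases or ReLU with positive biases. Then every bound obtained from Theorem 1 of PGA with static time-invariant supply rates $(\widetilde Q_i,\widetilde S_i,\widetilde R_i)$ is at least $\gamma_{\rm lin}$, however the dissipativity of the layers is verified.*

The proof is given in Appendix 1.

**Problem 1.** *Locate $\gamma_m$ between $\gamma_\infty$ and $\gamma_{\rm spec}$, for typical kernels and in the worst case.*

## 3. Accuracy of dissipativity-based Lipschitz bounds for 1D CNNs

A *Gaussian CNN* has independent kernel entries with law $\mathcal N(0,1/(\ell c))$. By homogeneity, the variance does not affect ratios of bounds. "With high probability" (w.h.p.) refers to $c\to\infty$ with $l,\ell,m$ fixed.

**Theorem 2.** *There are universal constants $C_1,C_2>0$ with the following property. Let $l,\ell\ge2$, $0\le m<\ell$ and $\nu=(m+1)/\ell$. For a Gaussian CNN, $\gamma_{\rm spec}\to2^l$ in probability, and w.h.p.*
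$$\gamma_\infty\le2\cdot2^{l/2},\qquad\big(2-C_1\nu^{4/9}\big)_+^l\le\gamma_m\le\big(2-C_2\nu^{4/9}\big)^l .$$
*For $m=0$, the lower bound also holds for $\gamma_{\rm lin}$.*

Section 3.1 proves the claims on $\gamma_{\rm spec}$ and $\gamma_\infty$, Section 3.2 the lower bounds, and Section 3.3 the upper bound. Throughout, we set
$$M=m+1,\qquad L=2\lceil\nu^{-2/9}\rceil,\qquad\text{so that}\quad\nu\asymp L^{-9/2},\quad\nu^{4/9}\asymp L^{-2}.$$
This choice balances two errors. A density of degree $L$ misses the largest singular value of $K_i(\theta)$ by $L^{-2}$. After averaging over frequencies, its squared distance from the identity is of order $\nu L^{5/2}$.

### 3.1 The wide limit of convolutional layers

Let $a^i_j,b^i_j$ be the creation operators on the full Fock space over $\mathbb C^{2l\ell}$. They are isometries with mutually orthogonal ranges, and their adjoints annihilate the vacuum vector. The *free model* replaces $K^i_j$ by $(a^i_j+b^{i*}_j)/\sqrt\ell$ and $\tau$ by the vacuum state. This state is a trace on the algebra generated by these circular elements (Voiculescu et al., 1992).

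We use strong convergence: *for every polynomial in the $K^i_j$ and their adjoints, with fixed matrix coefficients, the norm and the normalized trace converge almost surely to their values in the free model.* This is Theorem 2.10 of Bandeira et al. (2023), applied to the symmetric and antisymmetric parts of the kernels, with its standard extension to matrix coefficients. Our coefficients are Lipschitz in $\theta$, so the convergence is uniform in $\theta$. Inequalities that hold in the free model with a uniform margin therefore hold w.h.p.

Fix a layer and drop its index. With $a(\theta)=\ell^{-1/2}\sum_je^{-\mathrm i\tilde\jmath\theta}a_j$ and $b(\theta)=\ell^{-1/2}\sum_je^{\mathrm i\tilde\jmath\theta}b_j$, the free model gives
$$S(\theta):=\begin{bmatrix}0&K(\theta)^*\\K(\theta)&0\end{bmatrix}=V(\theta)+V(\theta)^*,\qquad V(\theta)=\begin{bmatrix}0&b(\theta)\\a(\theta)&0\end{bmatrix},$$
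$$V(s)^*V(t)=r(s-t)I,\qquad r(t)=\frac1\ell\sum_je^{\mathrm i\tilde\jmath t}=\frac{\sin(\ell t/2)}{\ell\sin(t/2)}.\tag{3}$$
In particular, $V$ is an isometry, which yields
$$2I-S=(I-V)^*(I-V),\qquad U_n(S)=\sum_{p+q=n}V^pV^{*q}.\tag{4}$$
The second identity follows by induction on $n$. It shows that $S$ has the semicircle law, so $\|K(\theta)\|=2$ and $\gamma_{\rm spec}\to2^l$.

**Lemma 3.** *W.h.p., $\gamma_\infty\le2\cdot2^{l/2}$.*

*Proof.* Take vectors $\psi_0,\dots,\psi_l$ in the free model, and omit terms whose index is out of range. Since the ranges of $a^i(\theta)$ and $b^{i+1}(\theta)$ are orthogonal,
$$\sqrt2\sum_i\operatorname{Re}\langle\psi_i,K_i\psi_{i-1}\rangle=\sqrt2\sum_i\operatorname{Re}\langle\psi_i,a^i\psi_{i-1}+b^{i+1}\psi_{i+1}\rangle\le\sum_i\Big(\|\psi_i\|^2+\tfrac12\|\psi_{i-1}\|^2+\tfrac12\|\psi_{i+1}\|^2\Big).$$
Thus $\mathcal M\succeq0$ for the kernels $K_i/\sqrt2$, with $\Lambda_i=2I$ and $\gamma^2=3$. Shrinking the kernels by a further factor $s<1$ creates a uniform margin. Hence $\gamma_\infty\le\sqrt3\,2^{l/2}s^{-l}$ w.h.p., and we take $s$ close to $1$. ∎

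Both bounds on $\gamma_m$ rest on the following estimates, proved in Appendix 2.

**Lemma 4.** *Let $\mathcal E=\{2,4,\dots,L\}$.*

(a) *For $n\in\mathcal E$, we have $\mu_n:=\int F_Mr^n\asymp\nu n^{-1/2}$.*

(b) *Let $f=\sum_{n\in\mathcal E}f_nU_n$ with $f_n\in[-1,1]$, and let $\omega$ be real with $\int|\omega|\le3$ and $|\omega|\le15M$. In the free model, $H(\theta)=\int\omega(t)f(S(\theta+t))\,dt$ satisfies*
$$\|H(\theta)\|\lesssim L^{-2},\qquad\|V(\theta)^*H(\theta)V(\theta)\|\lesssim L^{-3}.$$

Since $f$ is even, $f(S(\theta))$ and $H(\theta)$ are block diagonal and $2\pi$-periodic.

### 3.2 Lower bounds from dual certificates

A *dual certificate* assigns to the kernel of a layer a function $W(\theta)\succeq0$ with $c\times c$ blocks $W_{jk}$, $j,k\in\{1,2\}$, such that:

1. Replacing $K$ by $O_2KO_1^\top$, with $O_1,O_2$ orthogonal, conjugates $W$ by $\operatorname{diag}(O_1,O_2)$.
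2. W.h.p., $\sup_\theta\|W\|$ is bounded independently of $c$.
3. W.h.p., $\int\operatorname{tr}(XW_{jj})\le\int\operatorname{tr}X$ for $j=1,2$ and all trigonometric polynomials $X\succeq0$ of degree at most $m$.

Its *value* is the limit in probability of $\int\tau(SW)=\operatorname{Re}\int\tau(KW_{12})$.

**Lemma 5.** *If a dual certificate has value greater than $\lambda>0$, then $\gamma_m\ge\lambda^l$ and $\gamma_{\rm lin}\ge\lambda^l$ w.h.p. For $m=0$, the average $\int$ may be taken over any finite set of frequencies.*

*Proof.* The law of $G=\int KW_{12}$ is invariant under orthogonal conjugation. Each diagonal entry is therefore distributed as $x^\top Gx$, where $x$ is an independent uniform unit vector. By concentration on the sphere and a union bound, w.h.p. $\operatorname{Re}G_{jj}\ge\lambda$ for all $j$ and all layers.

Pair (1) with $\operatorname{diag}(I,\lambda I)W\operatorname{diag}(I,\lambda I)$ and average. Both diagonal blocks of (1) are positive semidefinite, so property 3 applies. With $x_i=\int\operatorname{tr}X_i$, we obtain
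$$x_{i-1}+\lambda^2(2\operatorname{tr}\Lambda_i-x_i)\ge2\lambda\operatorname{Re}\operatorname{tr}(\Lambda_iG)\ge2\lambda^2\operatorname{tr}\Lambda_i .$$
Hence $x_{i-1}\ge\lambda^2x_i$, which gives $\gamma\ge\lambda^l$.

For $\gamma_{\rm lin}$, we adapt a standard argument for the Haagerup tensor norm (see Paulsen, 2002). Let $Z_0=I$ and $Z_i=\int K_iZ_{i-1}W^i_{12}$. Averaging $[K_iZ_{i-1},-Z_i]\,W^i\,[K_iZ_{i-1},-Z_i]^*\succeq0$ and using $\int W^i_{22}\preceq I$ gives
$$Z_iZ_i^*\preceq\int K_iZ_{i-1}W^i_{11}Z_{i-1}^*K_i^*.$$
Constant solutions of (2) are positive semidefinite by backward induction. Thus (2) and $\int W^i_{11}\preceq I$ yield
$$\tau(X_iZ_iZ_i^*)\le\tau(X_{i-1}Z_{i-1}Z_{i-1}^*),$$
and so $\gamma^2\ge\tau(Z_lZ_l^*)\ge|\tau(Z_l)|^2$.

Now $\tau(Z_i)=\tau(Z_{i-1}G'_i)$, where $G'_i=\int W^i_{12}K_i$ is independent of $Z_{i-1}$ and has a conjugation-invariant law. Both matrices are bounded w.h.p., so concentration on $SO(c)$ gives $\tau(Z_i)-\tau(Z_{i-1})\tau(G_i')\to0$ in probability. Since $\operatorname{Re}\tau(G'_i)$ tends to the value of the certificate, $|\tau(Z_l)|\ge\lambda^l$ w.h.p. ∎

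**Lemma 6.** *There is a dual certificate with value at least $2-O(L^{-2})$.*

*Proof.* We take a density concentrated near the top of the spectrum of $S$ and correct its diagonal blocks by one linearized step of operator scaling (Gurvits, 2004).

Let $\chi=\sum_{n=0}^{L/2}\chi_nU_n$, with $\chi_n\propto\sin\frac{\pi(n+1)}{L/2+2}$ and $\sum\chi_n^2=1$. In the free model,
$$\tau(\chi(S)^2)=1,\qquad\tau\big((2I-S)\chi(S)^2\big)=2-2\cos\tfrac{\pi}{L/2+2}\lesssim L^{-2}.\tag{5}$$
The even part of $\chi^2$ is $1+f$ with $f=\sum_{n\in\mathcal E}f_nU_n$. Since $\chi^2$ is a probability density for the semicircle law, $|f_n|\le n+1$.

The de la Vallée Poussin kernel $\omega_n=2F_{2n}-F_n$ has degree less than $2n$, and its Fourier coefficients equal $1$ up to order $n$. It satisfies $\int|\omega_n|\le3$ and $|\omega_n|\le3n$. Define
$$D=\omega_M*f(S),\qquad D'=\omega_{5M}*f(S),\qquad A=I-\tfrac12D,\qquad\widehat W=A\,\chi(S)^2A .$$
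Lemma 4(b), applied to $f/(L+1)$, gives $\|D\|,\|D'\|\lesssim L^{-1}$. Hence
$$A(I+D')A=I+D'-D+E,\qquad E=\tfrac14D^2-\tfrac12(DD'+D'D)+\tfrac14DD'D,\qquad\|E\|\lesssim L^{-2}.$$

Let $X$ be block diagonal of degree at most $m$. Then $AXA$ is block diagonal of degree less than $5M$, and $D'-D$ has no Fourier coefficients of order at most $m$. Therefore
$$\int\tau(X\widehat W)=\int\tau\big(AXA(I+f(S))\big)=\int\tau\big(AXA(I+D')\big)=\int\tau\big(X(I+E)\big).\tag{6}$$
This identity holds both for matrices and in the free model. Choose a number $e\asymp L^{-2}$ larger than $\sup_\theta\|E\|$ in the free model. Then $W=\widehat W/(1+e)$ has properties 1–3.

It remains to compute the value in the free model. Write $\|Y\|_2^2=\tau(Y^*Y)$. By (5),
$$\tau\big((2I-S)\widehat W\big)^{1/2}=\|(2I-S)^{1/2}A\chi(S)\|_2\le\|(2I-S)^{1/2}\chi(S)\|_2+\|D\|\lesssim L^{-1}.$$
By (6), $\int\tau(\widehat W)\ge1-e$. Thus $\int\tau(SW)\ge2-O(L^{-2})$. ∎

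Lemmas 5 and 6 prove the lower bounds of Theorem 2.

### 3.3 Supply rates that match the lower bound

Let $f=\sum_{n\in\mathcal E}U_n$ and $H_i=F_M*f(S_i)$, which has degree at most $m$. For a small universal $\delta>0$, let $Y_i$ be the lower right block of $\delta LH_i$ if $0<i<l$, and let $Y_0=Y_l=0$.

**Lemma 7.** *There are universal constants $\kappa,C>0$ with the following property. In the free model, fix $i$, $\theta$ and a unit vector $\psi$, and put $V=V_i(\theta)$ and $\eta=\|\psi-V\psi\|$. Then*
$$|\langle\psi,\operatorname{diag}(Y_{i-1},0)\psi\rangle|\le C\delta\eta/L,\tag{7}$$
$$\langle\psi,\operatorname{diag}(0,Y_i)\psi\rangle\ge\kappa\delta/L^2-C\delta\eta/L\qquad\text{if }i<l.\tag{8}$$

*Proof.* Every operator $T$ satisfies
$$|\langle\psi,T\psi\rangle-\langle\psi,V^*TV\psi\rangle|\le2\eta\|T\|.\tag{9}$$
By (4), $Y_{i-1}$ is a combination of words that begin with a creation operator or end with an annihilation operator of layer $i-1$. Hence $V^*\operatorname{diag}(Y_{i-1},0)V=0$, and (7) follows from (9) and Lemma 4(b).

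For (8), let $\Pi=\operatorname{diag}(0,I)$, $H^{(k)}=V^{*k}H_i(\theta)V^k$ and $T_k=V^{*k}\Pi H_i(\theta)V^k$. Since $V^*\Pi=(I-\Pi)V^*$, we have $T_k=\Pi H^{(k)}$ for even $k$ and $T_k=(I-\Pi)H^{(k)}$ for odd $k$. Lemma 4(b) gives $\|T_0\|\lesssim L^{-2}$ and $\|T_k\|\le\|H^{(1)}\|\lesssim L^{-3}$ for $k\ge1$. Summing (9) yields
$$|\langle\psi,T_0\psi\rangle-\langle\psi,T_k\psi\rangle|\lesssim\eta L^{-2},\qquad k\le L+1.\tag{10}$$

For $k\ge L$, equations (3) and (4) give
$$H^{(k)}=\sum_{n\in\mathcal E}\mu_n\sum_{p+q=n}V^{*(k-p)}V^{k-q}.$$
This does not depend on $k$, so $T_L+T_{L+1}=H^{(L)}$. Moreover, $\operatorname{Re}\langle\psi,V^j\psi\rangle\ge1-j\eta$. By Lemma 4(a),
$$\langle\psi,H^{(L)}\psi\rangle\ge g(1-L\eta),\qquad g=\sum_{n\in\mathcal E}(n+1)\mu_n\asymp\nu L^{3/2}\asymp L^{-3}.$$
Together with (10), this gives $\langle\psi,T_0\psi\rangle\ge g/2-O(\eta L^{-2})$. Multiplying by $\delta L$ proves (8). ∎

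*Proof of the upper bound in Theorem 2.* Let $\varepsilon=\kappa\delta/(4L^2)$, and fix $\delta$ so small that $\varepsilon\le1$ and $2C^2\delta^2/L^2\le\varepsilon/4$. Put $\alpha_i=1+\varepsilon$ for $i<l$ and $\alpha_l=1-\varepsilon/4$. For the kernels $\alpha_iK_i/2$, choose $\Lambda_i=I$ and $X_i=I-Y_i/2$. Twice the matrix in (1) is then
$$\alpha_i(2I-S_i)+2(1-\alpha_i)I+\operatorname{diag}(-Y_{i-1},Y_i).$$
By (4), the first term contributes at least $\eta^2/2$ at $\psi$, and
$$\eta^2/2-2C\delta\eta/L\ge-2C^2\delta^2/L^2\ge-\varepsilon/4 .$$
By Lemma 7, the quadratic form is thus at least $4\varepsilon-2\varepsilon-\varepsilon/4$ for $i<l$, and at least $\varepsilon/2-\varepsilon/4$ for $i=l$. So (1) holds w.h.p. with $\gamma=1$. By homogeneity and $l\ge2$,
$$\gamma_m\le2^l(1+\varepsilon)^{1-l}(1-\varepsilon/4)^{-1}\le2^l(1+\varepsilon)^{3/2-l}\le\big(2(1+\varepsilon)^{-1/4}\big)^l .$$
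Since $\varepsilon\asymp\nu^{4/9}$, the claim follows. ∎

### 3.4 Semidefinite programs with sufficient memory

By Theorem 2, any fixed improvement over the factor $2$ per layer requires $m+1=\Omega(\ell)$. Memory of this order suffices for all kernels.

**Theorem 8.** *Every CNN as in Section 2 satisfies, for all $m\ge0$,*
$$\gamma_0\le2^{l-1}\gamma_\infty,\qquad\gamma_m\le\Big(1+7\frac{(\ell-1)^2}{(m+2)^2}\Big)^l\gamma_\infty .$$

*Proof.* Take a measurable solution of (1) with $\Lambda_l=I$. Put $\widetilde K_i=\Lambda_i^{1/2}K_i\Lambda_{i-1}^{-1/2}$ and $\widetilde X_i=\Lambda_i^{-1/2}X_i\Lambda_i^{-1/2}$. These satisfy (1) with identity multipliers, $0\preceq\widetilde X_i\preceq2I$, and $\widetilde X_0=\widetilde X_l=I$. Hence $\|\widetilde K_i\|\le2$, and $\|\widetilde K_i\|\le\sqrt2$ for $i\in\{1,l\}$. After dividing the kernels by these bounds, the choice $\widetilde X_i=I$ is feasible. This proves the first claim.

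For the second, let $J\ge0$ be the Fejér–Korovkin kernel. It is even, has degree $m$, and satisfies $\int J=1$ and $\int J\cos t=\cos\frac\pi{m+2}$. Since $t^2\le\frac{\pi^2}2(1-\cos t)$, we have $\int t^2J\le\pi^4/(4(m+2)^2)$. Bernstein's inequality gives $\|\widetilde K_i''\|\le(\ell-1)^2/2$, so
$$\Big\|\int J(t)\widetilde K_i(\theta+t)\,dt-\widetilde K_i(\theta)\Big\|\le\varepsilon:=7\frac{(\ell-1)^2}{(m+2)^2}.$$
Average the normalized LMI at $\theta+t$ against $J(t)$. Adding $\varepsilon I$ lets us restore the original off-diagonal blocks. Thus $(J*\widetilde X_i+\varepsilon I)/(1+\varepsilon)$ is feasible for the kernels $\widetilde K_i/(1+\varepsilon)$. ∎

**Remark 9.** Condition (1) asks for positivity of a trigonometric matrix polynomial, which is an LMI of size $O(c(m+\ell))$. To come within a factor $1+\varepsilon$ per layer of LipSDP, it suffices to enlarge the LMIs of PGA by a factor $O(\varepsilon^{-1/2})$, independent of depth and input length.

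## 4. Examples

### 4.1 A worst-case network with two channels

Let $z=e^{\mathrm in\theta}$ with $n\ge1$, and let $u=(1,z)^\top/\sqrt2$ and $v=(1,-z)^\top/\sqrt2$. In every layer, use the real kernel of size $2n+1$ given by
$$K(\theta)=vu^*=\frac12\begin{bmatrix}1&\bar z\\-z&-1\end{bmatrix}.$$

**Proposition 10.** *For this CNN, $\gamma_0=\dots=\gamma_{n-1}=\gamma_{\rm spec}=1$ and $\gamma_n=\gamma_\infty=2^{1-l}$.*

*Proof.* Clearly $\gamma_{\rm spec}=1$. If $X$ has degree less than $n$, then $\int u^*Xu=\int v^*Xv=\frac12\int\operatorname{tr}X$. Since $Ku=v$, inequality (2) gives $\int\operatorname{tr}X_i\le\int\operatorname{tr}X_{i-1}$, so $\gamma\ge1$.

Next, multiply the first and last kernels by $\sqrt2$ and the others by $2$. Choose $\Lambda_i=I$, and $X_i=2uu^*$ for $0<i<l$. Then $2I-X_i=2vv^*$, and (1) holds with $\gamma=1$. Hence $\gamma_n\le2^{1-l}$, while Theorem 8 gives $\gamma_\infty\ge2^{1-l}$. ∎

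The factor $2^{l-1}$ is therefore attained already at kernel size $3$.

### 4.2 Gaussian networks with moderate kernel size

Theorem 2 does not specify its constants. A simpler dual certificate, given in Appendix 3, yields explicit numbers.

**Proposition 11.** *For a Gaussian CNN with $\ell\ge16$, w.h.p. $\gamma_0\ge\gamma_{\rm lin}\ge1.43^l$.*

Since $1.43>\sqrt2$, the gap to LipSDP is exponential in the depth for every $\ell\ge16$.

## 5. Conclusion and future work

On wide Gaussian CNNs, static supply rates improve on the spectral norm product by a fraction of order $\ell^{-4/9}$ per layer. In the setting of Lemma 1(c), exact knowledge of each layer's dissipativity does no better in order. A fixed improvement requires memory proportional to the kernel size, and such memory suffices. The probabilistic results take the width to infinity at fixed depth and do not cover pooling or trained weights. It remains open whether the typical gap is exponential for $2\le\ell\le15$.

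## Appendix

### Appendix 1: Proof of Lemma 1

(a) Summing (1) over the layers gives $\mathcal M\succeq0$. Conversely, successive Schur complements, formed with pseudoinverses, write a positive semidefinite block-tridiagonal matrix as a sum of positive semidefinite matrices on consecutive pairs of blocks. Applied to $\mathcal M$, this yields bounded measurable solutions of (1).

By Parseval's identity, $\mathcal M\succeq0$ gives, for increments extended by zero,
$$\gamma^2\|\Delta w^0\|^2-\|\Delta w^l\|^2\ge2\sum_i\langle\Delta w^i,\Lambda_i(K^i*\Delta w^{i-1}-\Delta w^i)\rangle .$$
The right side is nonnegative by slope restriction. Finally, $X_i=\Lambda_i=I$ is feasible if all $\|K_i(\theta)\|\le1$, so $\gamma_0\le\gamma_{\rm spec}$.

(b) Let $X_i=-\widetilde Q_i$, and let $(A_i,B_i,C_i,D_i)$ be the realization used by PGA. Evaluating their LMI on $((e^{\mathrm i\theta}I-A_i)^{-1}B_iu,u,y)$ gives (1).

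Conversely, take a constant solution of (1) with $\Lambda_l=I$. Replacing $K_i$ by $sK_i$ and $X_i$ by $sX_i+(1-s)\Lambda_i$, with $s<1$, makes (1) strict. The Kalman–Yakubovich–Popov lemma (Rantzer, 1996) then provides a storage matrix $P_i$ that satisfies their LMI strictly. It is positive definite because $A_i$ is nilpotent. Let $s\to1$.

(c) Apply the decomposition from (a) to the coupling matrix of PGA. This gives symmetric $X_i$, with $X_0=\gamma^2I$ and $X_l=I$, such that $u^\top X_{i-1}u-y^\top X_iy$ dominates the supply rate of layer $i$. The layer is therefore incrementally dissipative for this form as well. Its derivative at the zero input is the linear convolution, which inherits the inequality. Long sinusoidal inputs give (2). ∎

### Appendix 2: Proof of Lemma 4

(a) The nonzero Taylor coefficients of $\log(\sin x/x)$ are negative, and the first is $-1/6$. Hence $0\le r(t)\le e^{-(\ell^2-1)t^2/24}$ for $|t|\le2\pi/\ell$. On the rest of $[-\pi,\pi]$, we have $|r(t)|\le\pi/(\ell|t|)\le1/2$. Integrating gives
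$$\int|r|^n\lesssim\ell^{-1}n^{-1/2},\qquad n\ge2.\tag{11}$$
Since $F_M\le M$, the upper bound follows. For $|t|\le1/(\ell\sqrt n)$, we have $r(t)\ge1-\ell^2t^2/24$, so $r(t)^n\ge1/2$. Likewise $F_M(t)\ge M/2$ there. The integrand is nonnegative for even $n$, which gives the lower bound.

(b) We separate creation and annihilation operators, as in the proof of Haagerup's (1979) inequality. Write $V_t=V(\theta+t)$.

We have $\int V_t^pV_t^{*p}=TT^*$, where $T\xi=\int V_t^p\xi(t)\,dt$. By (3), $T^*T$ has the scalar kernel $r(s-t)^p$. For $p=1$, it is $1/\ell$ times an orthogonal projection. For $p\ge2$, its norm is at most $\int|r|^p$ by the Schur test. Thus
$$\beta_p:=\Big\|\int|\omega|V_t^pV_t^{*p}\Big\|\lesssim\nu p^{-1/2},\qquad p\ge1.$$
Below we repeatedly use the Cauchy–Schwarz inequality $\|\int\omega PQ^*\|^2\le\|\int|\omega|PP^*\|\,\|\int|\omega|QQ^*\|$.

By (4), $H=G+G^*+R$, where
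$$G=\sum_{n\in\mathcal E}f_nG_n,\qquad G_n=\int\omega V_t^n,\qquad R=\sum_{p,q\ge1,\ p+q\in\mathcal E}f_{p+q}\int\omega V_t^pV_t^{*q}.$$
First,
$$\|R\|\le\Big(\sum_{p\le L}\beta_p^{1/2}\Big)^2\lesssim\nu L^{3/2}\lesssim L^{-3}.$$

Second, $G_n^*G_{n+j}=\int\omega(t)g_n(t)V_t^j\,dt$, where $g_n(t)=\int\omega(s)r(s-t)^n\,ds$. By (11), $|g_n|\lesssim\nu n^{-1/2}$. Therefore
$$\|G\|^2\lesssim\sum_{n\le L}\nu n^{-1/2}\Big(1+\sum_{1\le j\le L}\beta_j^{1/2}\Big)\lesssim\nu L^{1/2}\big(1+\nu^{1/2}L^{3/4}\big)\lesssim L^{-4}.$$
This proves the bound on $\|H\|$.

Finally, $V_0^*G_n=\int\omega\,r\,V_t^{n-1}$ has norm at most $\beta_{n-1}^{1/2}(\int|\omega|r^2)^{1/2}\lesssim\nu n^{-1/4}$. Hence
$$\|V_0^*HV_0\|\le2\|V_0^*G\|+\|R\|\lesssim\nu L^{3/4}+L^{-3}\lesssim L^{-3}.\qquad∎$$

### Appendix 3: Proof of Proposition 11

We apply Lemma 5 with $m=0$ and the frequencies $\theta_k=2\pi k/\ell$, $k=0,\dots,\ell-1$. By (3), the $K(\theta_k)$ are $*$-free circular elements in the free model. We may thus represent them as $y_kh_ku_k^*$, where the $u_k,y_k$ are Haar unitaries, $h_k$ has density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$, and all are $*$-free (Voiculescu et al., 1992). Let $P_k$ be the spectral projection of $h_k$ for $[\sqrt2,2]$. Integration gives
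$$p=\tau(P_k)=\frac12-\frac1\pi,\qquad\sigma=\frac{\tau(h_kP_k)}p=\frac{4\sqrt2}{3(\pi-2)}>1.651 .$$

Let $B_1=(\ell p)^{-1}\sum_ku_kP_ku_k^*$, and define $B_2$ in the same way with $y_k$. Both have mean $1$ and variance $v=(1-p)/(\ell p)$. For $1/\ell\le p\le1-1/\ell$, a sum of $\ell$ free projections of trace $p$ has its spectrum between the two numbers $(\sqrt{(\ell-1)p}\pm\sqrt{1-p})^2$ (the free binomial law; see Saitoh and Yoshida, 2001). For $\ell\ge16$, we have $v\le0.282$, and hence $B_j^{1/2}\succeq(\sqrt{1-1/\ell}-\sqrt v)I\succeq0.437\,I$. Consequently,
$$\beta:=\tau(B_j^{1/2})=1-\tfrac12\tau\big((I-B_j^{1/2})^2\big)\ge1-\frac{v}{2\cdot1.437^2}>0.931 .$$

Let $g$ be the indicator of $[\sqrt2,\infty)$. The block-diagonal part of the average of $2g(S(\theta_k))/p$ is $B=\operatorname{diag}(B_1,B_2)$. Set
$$W(\theta_k)=\frac2p\,B^{-1/2}g(S(\theta_k))B^{-1/2}.$$
Its diagonal blocks average to $I$. Its value at $\theta_k$ is $p^{-1}\tau(h_kE_1P_kE_2)$, where $E_1=u_k^*B_1^{-1/2}u_k$ and $E_2=y_k^*B_2^{-1/2}y_k$.

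Each $E_j$ lies in the algebra generated by $P_k$ and a family of conjugated projections. These two families and $h_k$ are free, so $h_k,E_1,E_2$ are free with amalgamation over $\operatorname{span}\{I,P_k\}$. We may therefore replace each of them in the trace by its conditional expectation. On the range of $P_k$, these expectations are $\sigma$, $\beta$ and $\beta$, because $\tau(E_jP_k)/p=\tau(B_j^{-1/2}B_j)$ by symmetry in $k$. The value is thus $\sigma\beta^2>1.43$.

To pass to matrices, approximate $g$ from above by continuous functions with values in $[0,1]$ that vanish below $1$, and redefine $B$ accordingly. The lower bound on $B$ persists. The value converges, since the law of $h_k$ has no atoms, so it exceeds $1.43$ for some continuous $g$. For this $g$, strong convergence and polynomial approximation show that the same formula defines a dual certificate with that value, where we set $W=0$ if $B$ is singular. ∎
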